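# Fisher Equilibrium Price with a Single Fixed Concave Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider Fisher markets in which every buyer has the utility function $\sum_j\phi(x_j)$, for one increasing concave function $\phi$ that is fixed in advance. The input is only a list of budgets and a list of supplies. We exhibit a piecewise linear $\phi$ with eight pieces for which computing an equilibrium is PPAD-complete, even when an inverse polynomial clearing error is allowed. PPAD-hardness also holds for a $\phi$ that differs from $\ln(1+x)$ only on an arbitrarily short interval. On the other hand, we give a polynomial time approximation scheme for every fixed piecewise linear $\phi$ with rational breakpoints and positive rational slopes. We give a fully polynomial scheme when the slopes are powers of one rational number and the supplies are within a polynomial factor of each other. The condition on the slopes cannot be dropped: any two multiplicatively independent rationals generate the slopes of a hard function.

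## 1 Introduction

A basic task of computational economics is to tell which preferences allow equilibrium prices to be found efficiently. In the Fisher model, $n$ buyers with given budgets and concave utility functions compete for given quantities of $m$ divisible goods. Prices are in equilibrium if every buyer can receive a best affordable bundle while every good is exactly sold out.

Existence follows from the work of Arrow and Debreu [1]. Efficient algorithms are known for linear utilities [13], and efficient approximation is possible for homogeneous utilities [14] and for gross substitutes [8]. Chen, Deng, Sun and Yao [4] studied the utilities $\sum_j a_{ij}\phi(x_{ij}/\epsilon_{ij})$ with $\phi(x)=\ln(1+x)$. They found a duality between budgets and supplies, solved the problem for a bounded number of buyers or goods, and pointed to general concave functions as the goal. Devanur and Kannan [12] solved the same two bounded cases for separable piecewise linear concave utilities.

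When $n$ and $m$ both grow, the latter class is PPAD-complete, as shown by Chen and Teng [7] and by Vazirani and Yannakakis [18]. More recently, Deligkas, Fearnley, Hollender and Melissourgos proved hardness for a constant clearing error [10], even with equal budgets [11], and the range was extended to every error below $1/3$ in [19]. All these reductions write the hard instance into the preferences, by giving different buyers different tastes for different goods. For exchange markets, Chen, Paparas and Yannakakis [6] need only three utility functions, but each trader applies one of them to her own selection of goods and has her own endowment vector. In economic theory, Kirman and Koch [16] showed that identical preferences and proportional endowments can generate an essentially arbitrary excess demand function. Their common preference relation is built to order for that function. These results leave open whether a market can be hard when its preferences carry no information about the instance.

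In this paper, we show that it can. Let $\phi$ have breakpoints $1,2,3,9,10,11,12$ and slopes
$$3^{18},\quad 3^{9}/2,\quad 3^{8}/2,\quad 1,\quad 3^{-2},\quad 3^{-8},\quad 3^{-18},\quad 3^{-27}.$$
Give every buyer the utility $\sum_j\phi(x_j)$. Then computing an equilibrium is PPAD-complete, even with relative clearing error $(n+m)^{-3}$. We also show that a change of $\ln(1+x)$ on an arbitrarily short interval makes the model of [4] PPAD-hard, already with all $a_{ij}=\epsilon_{ij}=1$.

Such a market is a standard model of asset pricing; see Gollier [15]. The goods are equally likely states, and the buyers are identical expected utility maximizers who own different shares of one asset. Thus differences in wealth alone can make state prices hard to compute.

Identical preferences do help with approximation. For every fixed increasing piecewise linear concave $\phi$ with rational data, we achieve any constant clearing error in polynomial time. This is impossible for general separable piecewise linear concave utilities unless PPAD = P [10]. At inverse polynomial error the arithmetic of the slopes matters. If they are powers of one rational number, we obtain a fully polynomial scheme for markets whose supplies are within a polynomial factor of each other. Our hard instances have such supplies, and their slopes can be generated by any two multiplicatively independent rationals.

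Section 2 states the problem. Section 3 embeds an arbitrary circuit in the price axis, and Section 4 realizes the embedding by budgets and supplies. Section 5 gives the algorithms, and Section 6 closes with some remarks.

## 2 A Fisher Equilibrium Problem with One Utility Function

Fix a continuous, strictly increasing, concave function $\phi$ on $[0,\infty)$ with $\phi'(0+)<\infty$. A *$\phi$-market* consists of positive rational budgets $e_1,\dots,e_n$ and supplies $q_1,\dots,q_m$. At prices $p>0$, a bundle $x_i\ge0$ is *optimal* for buyer $i$ if it maximizes $\sum_j\phi(x_{ij})$ subject to $p\cdot x_i\le e_i$. We use the same notion of approximation as [10].

**Definition 1.** *A pair $(p,x)$ is an $\varepsilon$-equilibrium if every $x_i$ is optimal and $|\sum_i x_{ij}-q_j|\le\varepsilon q_j$ for all $j$. For $\varepsilon=0$ it is an equilibrium.*

Constants and polynomials below may depend on $\phi$.

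**Proposition 1.** *A bundle $x_i$ is optimal if and only if $p\cdot x_i=e_i$ and there is a multiplier $\lambda_i>0$ such that, for all $j$,*
$$\lambda_i\phi'(x_{ij}+)\le p_j,\qquad\text{and}\qquad p_j\le\lambda_i\phi'(x_{ij}-)\ \text{ if }x_{ij}>0.\tag{1}$$
*A multiplier for one optimal bundle is a multiplier for all of them. Moreover, $p_j/\lambda_i<p_{j'}/\lambda_{i'}$ implies $x_{ij}\ge x_{i'j'}$. In particular, $e_i>e_{i'}$ implies $\lambda_i\ge\lambda_{i'}$.*

*Proof.* Condition (1) says that $x_i$ maximizes the Lagrangian $\sum_j\phi(x_{ij})-p\cdot x_i/\lambda_i$, so the first claim is the Kuhn–Tucker theorem. All optimal bundles have the same utility and cost, which gives the second claim. If $x_{ij}<x_{i'j'}$, then
$$p_{j'}/\lambda_{i'}\le\phi'(x_{i'j'}-)\le\phi'(x_{ij}+)\le p_j/\lambda_i .$$
Finally, $\lambda_i<\lambda_{i'}$ therefore gives $x_i\le x_{i'}$, and so $e_i\le e_{i'}$. □

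The multiplier is the "bias factor" of [4]. Suppose that $\phi$ begins with linear segments of lengths $h_1,h_2,\dots$ and slopes $s_1>s_2>\cdots$. Let $x_{ijk}\in[0,h_k]$ be the part of $x_{ij}$ in segment $k$. Then (1) gives
$$x_{ijk}=h_k\ \text{ if }p_j<s_k\lambda_i,\qquad x_{ijk}=0\ \text{ if }p_j>s_k\lambda_i.\tag{2}$$
We call $s_k\lambda_i$ the $k$-th *cutoff* of buyer $i$.

By *piecewise linear* we always mean that $\phi$ has finitely many segments, with rational breakpoints and positive rational slopes. The last segment has infinite length. For such $\phi$, conditions (1) and (2) are equivalent. An exact equilibrium then exists, and finding one is in PPAD [18].

**Definition 2.** *Let $1<\gamma<\rho$ be rationals such that $\alpha=\log_\rho\gamma$ is irrational. We say that $\phi$ has type $(\rho,\gamma)$ if $\phi'(12+)\le\rho^{-27}$ and $\phi$ consists on $[0,12]$ of the following seven segments, where $s_k=\rho^{\sigma_k}$.*

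| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $h_k$ | 1 | 1 | 1 | 6 | 1 | 1 | 1 |
| $\sigma_k$ | $18$ | $9-\alpha$ | $8-\alpha$ | $0$ | $-2$ | $-8$ | $-18$ |

The function in the introduction has type $(3,2)$. In Sections 3 and 4, $\phi$ has a fixed type $(\rho,\gamma)$.

## 3 Circuits on the Price Axis

By (2), a buyer pays for a whole segment of every good that is cheaper than the corresponding cutoff. Suppose that one price rises and a slightly higher price falls by the same amount. Then only a buyer with a cutoff between the two prices is affected. We use such pairs of goods as wires. This section describes their positions on a logarithmic scale.

Let $\mathcal T=\{9-\alpha,\,8-\alpha,\,-2,\,-8\}$. We call its elements *taps*.

**Definition 3.** *A layout with gap $\mu>0$ consists of an even number of points $\mu\le\ell_1<\dots<\ell_N\le9-\mu$, at least $\mu$ apart. Wire $u$ is the interval $[\ell_{2u-1},\ell_{2u}]$, and it carries a threshold $\beta_u\in\{1/3,2/3\}$. For every tap $\tau$ we require:*

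*(a) $|\ell_i+\tau-\ell_j|\ge\mu$ for all $i,j$;*

*(b) $\ell_{2u}+\tau$ lies in no wire, for all $u$.*

*Wire $u$ reads wire $v$ if $\ell_{2u-1}+\tau$ lies in $v$ for a tap $\tau$. For $z\in[0,1]^{N/2}$, let $I_u(z)$ be the sum of $z_v$ over the wires read by $u$, with one term for each such tap. We call $z$ a solution if, for all $u$,*
$$I_u(z)\ge\beta_u+\tfrac16\ \Rightarrow\ z_u=0,\qquad I_u(z)\le\beta_u-\tfrac16\ \Rightarrow\ z_u=1.\tag{3}$$

Condition (3) is a variant of the threshold games of Papadimitriou and Peng [17]. The difficulty is that all connections must come from four fixed translations of the line.

We reduce from PURE-CIRCUIT. An instance has NAND gates and PURIFY gates, each on three distinct nodes, and each node is the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to two rules.

- The output of a NAND gate is $0$ if both inputs are $1$, and is $1$ if some input is $0$.
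- At least one of the two outputs of a PURIFY gate is pure. If its single input is pure, both outputs equal it.

This problem is PPAD-complete [9, Corollary 2.2].

We turn an instance into a digraph. A NAND gate gives an arc from each input to the output. A PURIFY gate with input $a$ and outputs $b_1,b_2$ gives two new nodes $c_1,c_2$ and the paths $a\to c_i\to b_i$. Number the nodes $1,\dots,\nu$. There are at most $2\nu$ arcs.

**Lemma 1.** *In time $\mathrm{poly}(\nu)$ one can find coprime integers $A,T$ with $24\nu\le T\le\mathrm{poly}(\nu)$ and $1/\mathrm{poly}(\nu)\le A-T\alpha<1/T$.*

*Proof.* By Baker's theorem on linear forms in logarithms [2, Theorem 3.1], there is a constant $C$ such that $|A-T\alpha|\ge T^{-C}$ for all integers $A$ and $T\ge2$. The continued fraction convergents $A_i/T_i$ of $\alpha$ lie alternately below and above $\alpha$, and satisfy $|A_i-T_i\alpha|<1/T_{i+1}$. Hence $T_{i+1}<T_i^C$ whenever $T_i\ge2$. The first convergent above $\alpha$ with denominator at least $24\nu$ is therefore as required. A suitable pair can be found by search, since each test compares powers of $\rho$ and $\gamma$ with polynomial exponents. □

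Put $\mu=(A-T\alpha)/(5T+10\nu)$. For integers $0\le w\le4$, $0\le t<T$ and $0\le y\le30\nu$, define
$$L(w,t,y)=2w+\frac{(tA\bmod T)+1/2}{T}+\mu\Big(y-\frac{10\nu t}{T}\Big).$$
The points with given $w,t$ form the *line* $(w,t)$, and $y$ is the coordinate on this line.

Since $\mu<1/(5T^2)$, the last term has absolute value at most $1/(4T)$. So line $(w,t)$ lies in $(2w,2w+1)$, at least $1/(4T)$ from both ends. Since $A$ and $T$ are coprime, different lines span disjoint intervals at least $1/(2T)$ apart. The choice of $\mu$ gives, modulo $1$,
$$\begin{aligned}L(0,t,y)-\alpha&\equiv L(4,t-1,y+5)\qquad(t\ge1),\\ L(0,0,y)-\alpha&\equiv L(4,T-1,y+5+10\nu).\end{aligned}\tag{4}$$

Give the arcs $f$ distinct indices $t(f)\in\{1,\dots,2\nu\}$. We place the following wires, where $1\le a\le 2\nu$ and $0\le t<T$. In the last three rows, $f$ is an arc $a\to b$ and $b'=\nu+b$. We omit $X(0,a)$ for $a>\nu$.

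| wire | line | coordinates | threshold |
|---|---|---|---|
| $X(t,a)$ | $(0,t)$ | $[10a,\,10a+5]$ | $2/3$ |
| $Y(t,a)$ | $(4,t)$ | $[10a+4,\,10a+9]$ | $2/3$ |
| $Z_1(f)$ | $(1,t(f))$ | $[10a+1,\,10b'+6]$ | $1/3$ |
| $Z_2(f)$ | $(2,t(f))$ | $[10b'+2,\,10b'+7]$ | $2/3$ |
| $Z_3(f)$ | $(3,t(f))$ | $[10b'+3,\,10b'+8]$ | $2/3$ |

**Lemma 2.** *These wires form a layout with gap $\mu$. The following list contains all readings, each of which uses one tap.*

- *$X(t,a)$ reads $Y(t-1,a)$ for $t\ge1$, and $X(0,a)$ reads $Y(T-1,\nu+a)$.*
- *$Y(t,a)$ reads $X(t,a)$, if the latter exists.*
- *For an arc $f:a\to b$, wire $Z_1(f)$ reads $X(t(f),a)$, $Z_2(f)$ reads $Z_1(f)$, $Z_3(f)$ reads $Z_2(f)$, and $Y(t(f),\nu+b)$ reads $Z_3(f)$.*

*Proof.* Apply the taps to an endpoint $L(w,t,y)$.

- Tap $-2$ gives $L(w-1,t,y)$ if $w\ge1$, and a negative number otherwise.
- Tap $-8$ gives $L(0,t,y)$ if $w=4$, and a negative number otherwise.
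- If $w\ge1$, taps $8-\alpha$ and $9-\alpha$ give numbers above $9$. If $w=0$, one of them gives the point on the right side of (4), and the other gives a number in $(7,8)\cup(9,10)$.

An image that is not on a line is thus at least $1/(4T)\ge\mu$ from every wire. The endpoints on line $(w,t)$ have $y\equiv w\pmod5$. A tap that lands on a line preserves $y$ modulo $5$ and changes $w$, so it misses all endpoints by at least $\mu$. This proves (a).

For (b), the right end of an $X$-wire lands at a coordinate congruent to $0$ modulo $10$, whereas $Y$-wires cover the residues $4,\dots,9$. The right end of a $Y$-wire has residue $9$, which is covered by neither $X$-wires nor $Z_3$-wires. The right end of $Z_1(f)$ has residue $6$, which is not covered by $X$-wires. The right ends of $Z_2(f)$ and $Z_3(f)$ land beyond the only wire of their target lines. The list of readings follows by comparing the images of the left ends with the table. □

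**Lemma 3.** *Let $z$ be a solution of this layout. Give node $a$ the value of $X(0,a)$ if that value is $0$ or $1$, and $\bot$ otherwise. Then all gates are satisfied.*

*Proof.* We identify wires with their values. By (3), a wire is $0$ if some wire it reads is $1$, and it is $1$ if all wires it reads are $0$.

If node $a$ is pure, then $X(t,a)=X(0,a)$ for all $t$. Hence $Z_3(f)=1-X(0,a)$ for every arc $f$ leaving $a$.

Next consider a node $b$. Wire $Y(0,\nu+b)$ reads nothing, so it is $1$. If $Z_3(f)=0$ for all arcs $f$ entering $b$, then $Y(t,\nu+b)=1$ for all $t$, and $b$ has value $0$. If $Z_3(f)=1$ for some such arc, then $Y(t,\nu+b)=0$ for all $t\ge t(f)$, and $b$ has value $1$. This verifies the NAND gates, and the PURIFY gates with a pure input.

Finally, let $f,f'$ be the arcs from the input $a$ of a PURIFY gate to its two new nodes, with $t(f)<t(f')$. If $X(t(f),a)\ge1/2$, then $Z_1(f)=0$ and so $Z_3(f)=0$. Otherwise $Y(t(f),a)=1$, so $X(t(f'),a)=0$ and $Z_3(f')=1$. In either case one of the new nodes is pure, and hence so is one output. □

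## 4 Hardness for a Fixed Utility Function

We now build a $\phi$-market from a layout. Each point $\ell_j$ gets a *signal good*, whose price will be near $\rho^{\ell_j}$, and a *signal buyer*. Large groups of *anchor* buyers and goods confine the signal prices to short intervals.

Confining prices by a large submarket goes back to [5, 7, 18]. Inverting a signal through a compulsory purchase is the mechanism of [10]. Here both effects must come from budgets and supplies alone, and every signal buyer will purchase every signal good.

**The construction.** Let $\theta=10^{-4}$. Choose rationals $\bar p_j$ and $0<\delta\le\theta/(10N)$, with $1/\delta\le\mathrm{poly}(N,1/\mu)$, such that
$$|\log_\rho p-\ell_j|\le\mu/4\qquad\text{whenever }|p-\bar p_j|\le3\delta.\tag{5}$$
The two ends of wire $u$ receive different parameters:
$$(\xi_j^-,\xi_j^+,\theta_j,b_j)=\begin{cases}(0,\ 1,\ \theta,\ \beta_u)&j=2u-1,\\(-2,\ 2,\ 1-\theta,\ 0)&j=2u.\end{cases}$$
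Let $r=2N$, and define
$$W_{2j-1}=\bar p_j+\delta\xi_j^-,\qquad W_{2j}=\bar p_j+\delta\xi_j^+,\qquad P_c=\rho^{36}W_c .$$
By (5), consecutive terms of $1<W_1<\dots<W_r<\rho^9$ differ by at least $\delta$. For $1\le i,j\le N$, put
$$\bar x_{ii}=3+6\theta_i,\qquad \bar x_{ij}=\sum_{k\le7:\ \ell_j<\ell_i+\sigma_k}h_k\quad(j\ne i).$$

Let $M$ be a large integer. Put $m_c=M$ for $c<r$, and $m_r=M^2$. The market has the following members, for $1\le i,j\le N$ and $1\le c\le r$.

- Signal buyer $i$ has budget $e_i=\sum_j\bar x_{ij}\bar p_j+\delta b_i$.
- Signal good $j$ has supply $M(12r-2j+1)+\sum_i\bar x_{ij}$.
- Group $c$ of anchor buyers has $M$ members, each with budget $E_c=\sum_{d<c}m_dP_d+m_cP_c/2$.
- Group $c$ of anchor goods has $m_c$ members, each with supply $M(r-c+1/2)$.

We write $O^*(g)$ for a quantity of absolute value at most $g\cdot\mathrm{poly}(N,1/\delta)$, where the polynomial depends neither on $M$ nor on the equilibrium considered. We take $M$ to be a sufficiently large polynomial in $N$ and $1/\delta$.

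Fix an $(n+m)^{-3}$-equilibrium. Every supply is at most $12n$, so the absolute clearing errors add up to at most $12nm/(n+m)^3\le1/M$.

Averaging the bundles within each group of anchor buyers preserves optimality, prices and total demand. So we may assume that group $c$ has a common bundle $y_c$ and a common multiplier $\Lambda_c$. Let $t_c=s_1\Lambda_c$ be its first cutoff. The budgets $E_1<\dots<E_r$ exceed all signal budgets. By Proposition 1, $t_1\le\dots\le t_r$, and no buyer has a cutoff above $t_r$.

**Lemma 4.** *Every anchor good has price in $(\rho^{36},t_r]$, and $t_r<\rho^{45}$. Each anchor buyer spends $O^*(1)$ on signal goods.*

*Proof.* Every good is bought by someone, so every price is at most $t_r$. For a good $j$ of group $r$ we have $y_{rj}\le1/2+1/M^2<1$, so $p_j=t_r$ by (2). The money spent on this group is therefore at least $t_r(M^3/2-1)$. The total money in the market is $M^3P_r/2+O^*(M^2)$. Hence
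$$t_r\le P_r+O^*(1/M)<\rho^{45}.$$
A signal good has supply $O^*(M)$, so each anchor buyer takes $O^*(1)$ of it. This gives the last claim.

Suppose that the set $J$ of anchor goods with price at most $\rho^{36}$ is nonempty. For a good $j$ of group $d$, let $\bar y_{cj}$ be $1$, $1/2$ or $0$ according as $d<c$, $d=c$ or $d>c$. The supply of $j$ is $M\sum_c\bar y_{cj}$. Write $y_c(J)$ and $\bar y_c(J)$ for the sums over $J$. Then
$$\bar y_c(J)\le\min\{|J|,\,E_c/P_1\},\qquad \bar y_1(J)\le|J|/2 .$$
If group $c$ buys an anchor good outside $J$, then $t_c>\rho^{36}$ and $y_c(J)\ge|J|$. Otherwise
$$y_c(J)\ge(E_c-O^*(1))/\rho^{36}\ge E_c/P_1+1,$$
because $P_1\ge(1+\delta)\rho^{36}$ and $E_c/P_1\ge M/2$. Thus $y_c(J)\ge\bar y_c(J)$ for all $c$, and $y_1(J)\ge\bar y_1(J)+1/2$. The demand for $J$ exceeds its supply by at least $M/2$, a contradiction. □

**Lemma 5.** *For every $c$, we have $t_c=P_c+O^*(1/M)$.*

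*Proof.* By Lemma 4, all second cutoffs are below $\rho^{36}$. So for an anchor good $j$ we have $y_{cj}\in[0,1]$, with $y_{cj}=1$ if $t_c>p_j$ and $y_{cj}=0$ if $t_c<p_j$. The signal buyers can afford only $O^*(1)$ units of anchor goods in total. Hence, for a good $j$ of group $d$,
$$\sum_c y_{cj}=r-d+\tfrac12+\eta_j,\qquad\text{where }\sum_j|\eta_j|=O^*(1/M).\tag{6}$$

Let $t$ be the price of some anchor good. Let $a$ and $b$ be the least and the greatest group containing a good of this price. Let $n_>$ and $n_=$ count the indices $c$ with $t_c>t$ and with $t_c=t$. By (6) and integrality,
$$n_>\le r-b,\qquad n_>+n_=\ge r-a+1.$$
So $n_=\ge b-a+1$. As $t$ varies, the numbers $n_=$ add up to at most $r$, while the intervals $[a,b]$ cover $\{1,\dots,r\}$. Hence the intervals partition $\{1,\dots,r\}$, and all these inequalities are equalities. Since the $t_c$ are sorted, $t_c=t$ exactly when $a\le c\le b$. In particular, every good of group $c$ has price $t_c$.

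Put $D_c=\sum_{d\le c}m_d(t_d-P_d)$ and $D_0=0$. Suppose that $\{c\}$ is an interval of the partition. Then a buyer of group $c$ takes one unit of each good of the earlier groups, $1/2+\eta_j$ units of each good $j$ of group $c$, and nothing of the later groups. Her budget equation gives
$$D_{c-1}+D_c=O^*(1).\tag{7}$$

Suppose that some interval $[a,b]$ has $a<b$. Take the first such interval, and let $t$ be its price. The at most $r$ equations (7) with $c<a$ give $D_{a-1}=O^*(1)$.

By (6), a buyer of group $a$ takes at least $1/2+\eta_j$ units of each good $j$ of group $a$. Her budget then forces $t\le P_a+O^*(1/M)$. Also by (6), a buyer of group $b$ takes at most $1/2+\eta_j$ units of each good $j$ of group $b$. Since she spends her whole budget,
$$\sum_{a\le c<b}M(P_c-t)+\tfrac12m_b(P_b-t)\le O^*(1).$$
But $P_b\ge P_a+\delta$, so the left side is at least $M\delta/2-O^*(1)$. This is a contradiction.

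Thus (7) holds for every $c$. Hence $D_c=O^*(1)$, and $t_c-P_c=(D_c-D_{c-1})/m_c=O^*(1/M)$. □

Write the signal prices as $p_j=\bar p_j+\delta\xi_j$, and put
$$F_i=\sum_j\bar x_{ij}\xi_j-b_i .$$

**Lemma 6.** *For every $j$, we have $\xi_j^--\theta\le\xi_j\le\xi_j^++\theta$. If $F_j\ge\theta$, then $|\xi_j-\xi_j^-|\le\theta$. If $F_j\le-\theta$, then $|\xi_j-\xi_j^+|\le\theta$.*

*Proof.* The seventh cutoff of group $c$ is $W'_c=\rho^{-36}t_c$. By Lemma 5 we have $|W'_c-W_c|\le\theta\delta$, so $1<W'_1<\dots<W'_r<\rho^9$. Moreover, $s_6\Lambda_c>\rho^9$ and $\rho^{-27}\Lambda_c<1$. A buyer of group $c$ therefore takes

- at least $11$ units of a good with price below $\rho^9$, and at least $12$ if the price is below $W'_c$;
- at most $12$ units of a good with price above $1$, and at most $11$ if the price is above $W'_c$.

Let $Q_j=M(12r-2j+1)$. If $p_j<W'_{2j-1}$, the anchor buyers demand at least $Q_j+M$ of signal good $j$. If $p_j>W'_{2j}$, they demand at most $Q_j-M$, and the signal buyers can afford only $O^*(1)$ more. Both cases are impossible, since the supply is $Q_j+O^*(1)$. So $W'_{2j-1}\le p_j\le W'_{2j}$, which proves the first claim. The same count shows that anchor demand can exceed $Q_j$ only if $p_j=W'_{2j-1}$, and can be less than $Q_j$ only if $p_j=W'_{2j}$.

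Now try the multiplier $p_i$ for signal buyer $i$. All her cutoffs are then below $\rho^{27}$, and so below all anchor prices. By (5) and Definition 3, the comparison of $s_kp_i$ with $p_j$ has the same strict outcome as that of $\ell_i+\sigma_k$ with $\ell_j$, except for the tie at $(k,j)=(4,i)$. Consider the bundle with no anchor goods and with
$$x_{ij}=\bar x_{ij}\quad(j\ne i),\qquad x_{ii}=\bar x_{ii}-\delta F_i/p_i .$$
It costs exactly $e_i$. Since $|\delta F_i/p_i|\le\delta(36N+1)<6\theta$, the amount $x_{ii}$ lies in the fourth segment $[3,9]$. By Proposition 1 this bundle is optimal. It is the only optimal bundle, because only one segment is tied.

The signal buyers therefore demand $\sum_i\bar x_{ij}-\delta F_j/p_j$ of good $j$. So its anchor demand is within $1/M$ of $Q_j+\delta F_j/p_j$. As $1/M<\theta\delta\rho^{-9}$, the remaining claims follow. □

Put $z_u=0$ if $\xi_{2u-1}\le\theta$, put $z_u=1$ if $\xi_{2u-1}\ge1-\theta$, and put $z_u=\xi_{2u-1}$ otherwise. Then $|z_u-\xi_{2u-1}|\le\theta$.

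**Lemma 7.** *The vector $z$ is a solution of the layout.*

*Proof.* Let $S_i=\xi_1+\dots+\xi_i$, with $S_0=0$, and let $S(y)=\sum_{j:\ell_j<y}\xi_j$. Grouping the terms of $F_i$ by segment gives
$$F_i=S_N+6(S_{i-1}+\theta_i\xi_i)+\sum_{\tau\in\mathcal T}S(\ell_i+\tau)-b_i.\tag{8}$$
Let $\Delta=\max_{1\le u\le N/2}|S_{2u}|$. If $y$ lies in no wire, then $|S(y)|\le\Delta$. If $y$ lies in the interior of wire $v$, then $|S(y)-z_v|\le\Delta+\theta$.

We first show that $\Delta$ is small, so that the two ends of each wire nearly cancel. Let the maximum be attained at $i=2u$. By (8), Definition 3(b) and $|\xi_i|\le3$,
$$|F_i-6S_i|\le5\Delta+18\theta .$$
Suppose that $S_i=\Delta$. Then $\xi_i=S_i-S_{i-2}-\xi_{i-1}\ge-1-\theta$, which is not within $\theta$ of $\xi_i^-=-2$. Lemma 6 gives $F_i<\theta$, and so $\Delta<19\theta$. Suppose instead that $S_i=-\Delta$. Then $\xi_i\le\theta$, which is not within $\theta$ of $\xi_i^+=2$. Hence $F_i>-\theta$, and again $\Delta<19\theta$.

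For any wire $u$, equation (8) with $i=2u-1$ now gives
$$|F_i-(I_u(z)-\beta_u)|\le11\Delta+22\theta\le231\theta<\tfrac16-\theta .$$
So $I_u(z)\ge\beta_u+1/6$ implies $F_i\ge\theta$, and $I_u(z)\le\beta_u-1/6$ implies $F_i\le-\theta$. Lemma 6 now gives (3). □

For the layout of Section 3, both $N$ and $1/\mu$ are polynomial in $\nu$. The market can therefore be written down in polynomial time. Its supplies lie in $[1,12n]$. Lemmas 3 and 7 recover a solution of PURE-CIRCUIT from the signal prices, and we reach our main result.

**Theorem 1.** *For every fixed $\phi$ of some type $(\rho,\gamma)$, computing an $(n+m)^{-3}$-equilibrium of a $\phi$-market is PPAD-hard, even if all supplies lie in $[1,12n]$. If $\phi$ is also piecewise linear, as is the eight-piece function of Section 1, then this problem and the exact problem are PPAD-complete.*

**Corollary 1.** *Let $\psi$ be continuous, strictly increasing and strictly concave on $[0,\infty)$, with $\psi'(0+)<\infty$; for example, $\psi(x)=\ln(1+x)$. For every $\eta>0$ there is a concave $\phi$ for which computing an $(n+m)^{-3}$-equilibrium is PPAD-hard, such that $\phi=\psi$ on $[\eta,\infty)$ and the right derivatives of $\phi$ and $\psi$ are everywhere within a factor $1+\eta$.*

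*Proof.* Choose a rational $c\in(0,\eta]$ with $\psi'(0+)\le(1+\eta)\psi'(c+)$. Let $\rho=(d+2)/d$ and $\gamma=(d+1)/d$, where the integer $d$ is so large that $\rho^{45}\le\psi'(0+)/\psi'(c+)$. Since $d+1$ is coprime to $d(d+2)$, the number $\log_\rho\gamma$ is irrational.

On $[0,c]$, replace $\psi$ by seven segments of lengths $ch_k/12$ and slopes $\rho^{27}s_k\psi'(c+)$, keeping the value at $c$. These slopes lie between $\psi'(c+)$ and $\psi'(0+)$. So the resulting $\phi$ is concave and as close to $\psi$ as claimed. A positive multiple of $x\mapsto\phi(cx/12)$ has type $(\rho,\gamma)$. Theorem 1 thus applies after a change of units. □

## 5 Solution for Constant Error or Commensurable Slopes

In this section $\phi$ is any fixed piecewise linear function with $K$ segments. For $K=1$ equal prices give an equilibrium, so let $K\ge2$. Put $\kappa=s_1/s_K$ and $H=h_1+\dots+h_{K-1}$. Number the buyers and goods so that $e_1\ge\dots\ge e_n$ and $q_1\ge\dots\ge q_m$. Scaling all budgets only scales the prices, so in Lemmas 8–10 we assume $\sum_ie_i=\sum_jq_j$.

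By (2), the optimal bundles are those obtained by buying segments in increasing order of $p_j/s_k$, with ties resolved arbitrarily. We use two consequences at fixed prices. First, an optimal bundle can be enlarged to an optimal bundle for any larger budget. Second, let $x\le x'$ be optimal for two budgets. Adding the parts of $x'-x$ in the above order yields, for each intermediate budget, an optimal bundle between $x$ and $x'$.

**Lemma 8.** *There is an equilibrium with $p_1\le\dots\le p_m$, $\lambda_1\ge\dots\ge\lambda_n$ and $x_1\ge\dots\ge x_n$, in which equal supplies have equal prices and equal budgets have equal multipliers. It satisfies $s_K\lambda_1\le p_j\le s_1\lambda_1$, and all its prices and cutoffs lie in $[\kappa^{-2},\kappa^2]$.*

*Proof.* Merge each class of $w$ goods of equal supply into one good with utility $w\phi(x/w)$. Take an equilibrium of the merged market [18], and split each purchase evenly. This gives an equilibrium with equal prices for equal supplies. By Proposition 1, $p_j<p_{j'}$ implies $q_j\ge q_{j'}$, so the prices are sorted.

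Among the equilibrium allocations at these prices, choose one that minimizes $\sum_{i,j}x_{ij}^2$. Suppose that $e_i\ge e_{i'}$ and $x_{ij}<x_{i'j}$. Then $x_{ij'}>x_{i'j'}$ for some $j'$. Let the two buyers exchange small amounts of $j$ and $j'$ of equal value, so as to narrow both differences. By concavity their total utility does not fall, so both bundles remain optimal. The sum of squares falls, a contradiction. Thus the bundles are sorted, and equal budgets have equal bundles. Choose equal multipliers for equal budgets. Proposition 1 then shows that the multipliers are sorted.

Every good is bought, and nobody fills the last segment, so $s_K\lambda_1\le p_j\le s_1\lambda_1$. Since $\sum_jp_jq_j=\sum_jq_j$, all prices lie in $[\kappa^{-1},\kappa]$. Every buyer buys something, so $s_K\lambda_i\le p_1\le s_1\lambda_i$. This bounds the cutoffs. □

The next lemma enumerates transaction patterns, as in [4, 12]. In our setting the patterns are staircases, and there are few of them.

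**Lemma 9.** *Suppose that there are $a$ distinct budgets, and $b$ distinct supplies in $[h_1,nH]$. An equilibrium with $x_1\ge\dots\ge x_n$ can be computed in time $2^{O(a+b)}$ times a polynomial in the input size.*

*Proof.* Consider the equilibrium of Lemma 8. If $q_j<h_1$, nobody fills the first segment of $j$, so $p_j=s_1\lambda_1$. If $q_j>nH$, somebody enters the last segment, so $p_j=s_K\lambda_1$. Thus the goods form at most $b+2$ known classes of equal price, in a known order. The buyers form $a$ such classes.

For each $k$, the matrix of signs of $s_k\lambda_i-p_j$, indexed by these classes, is monotone along rows and columns. It is determined by two monotone lattice paths. So there are at most $4^{K(a+b+2)}$ sign patterns. We discard those with a positive sign for $k=K$.

For each remaining pattern we solve a linear program in $p$, $\lambda$ and the payments $v_{ijk}=p_jx_{ijk}$.

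- A positive sign imposes $s_k\lambda_i\ge p_j$ and $v_{ijk}=h_kp_j$.
- A negative sign imposes $s_k\lambda_i\le p_j$ and $v_{ijk}=0$.
- A zero imposes $s_k\lambda_i=p_j$ and $v_{ijk}\ge0$, together with $v_{ijk}\le h_kp_j$ if $k<K$.

We add the constraints
$$\sum_{j,k}v_{ijk}=e_i,\qquad\sum_{i,k}v_{ijk}=q_jp_j,\qquad p_j\ge\kappa^{-2},\qquad\sum_kv_{ijk}\ge\sum_kv_{i+1,j,k}.$$
By (2), every feasible point gives an equilibrium of the required kind. By Lemma 8, some program is feasible. □

We reduce the number of distinct supplies by rounding their values. Budgets are instead grouped by rank, as in Birgé's approximation of monotone densities [3]. This allows us to restore the exact budgets afterwards.

**Theorem 2.** *For every fixed piecewise linear $\phi$ and every $0<\varepsilon\le1$, an $\varepsilon$-equilibrium of a $\phi$-market can be computed in time $(n+1)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

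*Proof.* We may assume that $1/\varepsilon$ is an integer. Round each supply in $[h_1,nH]$ up to a number $h_1(1+\varepsilon)^d$ with $d$ an integer. This gives supplies $\hat q$ with $q\le\hat q\le(1+\varepsilon)q$.

Let $i_1=1$ and $i_{t+1}=\lfloor(1+\varepsilon)i_t\rfloor+1$. For $i_t\le i<i_{t+1}$, replace the budget of buyer $i$ by $e_{i_t}$. Lemma 9 now applies with $a+b=O(\varepsilon^{-1}\log(n+1))$. Let $(p,\hat x)$ be the resulting equilibrium. Its bundles are sorted, so all buyers of group $t$ receive the same bundle $y_t$. Put $y_{a+1}=0$.

Give buyer $i_t$ the bundle $y_t$. Give each other buyer of group $t$ a bundle between $y_{t+1}$ and $y_t$ that is optimal for her true budget. Call this allocation $x$. Clearly $\sum_ix_i\le\hat q$. Put $d_t=y_t-y_{t+1}\ge0$. Every buyer $i\le i_t$ has $x_i\ge y_t$, and the first $t$ groups contain at most $(1+\varepsilon)i_t$ buyers. Hence
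$$\sum_ix_i\ \ge\ \sum_ti_td_t\ \ge\ \frac1{1+\varepsilon}\sum_i\hat x_i\ =\ \frac{\hat q}{1+\varepsilon}.$$
So $(p,x)$ is an $\varepsilon$-equilibrium. □

We call the slopes *commensurable* if all their ratios are integer powers of one rational $\rho>1$. In that case we scale $\phi$ so that $s_1=1$, and fix an integer $R$ with $\rho^R>\kappa^2$. For a positive integer $G$, consider the grid
$$g(a,b)=\rho^a\big(1+b(\rho-1)/G\big),\qquad a\in\mathbb Z,\quad b=0,\dots,G.$$
Note that $g(a,G)=g(a+1,0)$.

A *grid solution* is a triple $(p,\lambda,x)$ with the following properties. Prices and multipliers are grid points in $[\rho^{-R},\rho^R)$, with $p_1\le\dots\le p_m$ and $\lambda_1\ge\dots\ge\lambda_n$. Condition (2) holds, all goods clear exactly, and
$$\big(1-(\rho-1)/G\big)e_i\le p\cdot x_i\le e_i\qquad\text{for all }i.$$

**Lemma 10.** *If the slopes are commensurable, a grid solution exists and can be found in time polynomial in $G$ and the input size.*

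*Proof.* Round the prices and multipliers of Lemma 8 down to the grid, and keep the allocation. Rounding is monotone and commutes with multiplication by $\rho$. So a strict inequality between a rounded price and a rounded cutoff also held before rounding, and (2) is preserved. Each price falls by a fraction of at most $(\rho-1)/G$. This proves existence.

To find a solution, record three numbers at each grid point $g$: the number of goods with price below $g$, the sum of their prices, and the number of buyers with multiplier below $g$. This triple is zero for $g\le\rho^{-R}$. It equals $(m,\Sigma,n)$ for $g\ge\rho^R$, where $\Sigma=\sum_jp_j$. Let *state $b$* be the list of triples at the $2R$ points $g(a,b)$ with $-R\le a<R$. All price sums are at most $m\rho^R$ and are multiples of $1/(CG)$, for a constant integer $C$. So there are polynomially many possible states and values of $\Sigma$.

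Fix $\Sigma$. Because of the sorted order, states $b$ and $b+1$ determine which goods and buyers are located at the points $g(a,b)$. They also determine what each of these buyers pays for goods strictly below each of her cutoffs. Likewise they determine the demand for each of these goods from cutoffs strictly above its price. Since every $s_k$ is a power of $\rho$, a tie $p_j=s_k\lambda_i$ can only join a good and a buyer with the same index $b<G$.

Call the two states *compatible* if the following conditions hold.

- The counts do not decrease from $g(a,b)$ to $g(a,b+1)$, and the price sum grows by $g(a,b)$ for each added good.
- No buyer at these points has a good strictly below her last cutoff.
- The tied amounts $x_{ijk}\in[0,h_k]$ can be chosen to meet the budget and clearing conditions of these buyers and goods.

The last condition is a linear program. Every grid solution gives a sequence of compatible states $0,\dots,G$ in which the triples at $g(a,G)$ and $g(a+1,0)$ agree for all $a$. Conversely, every such sequence yields a grid solution. For each choice of $\Sigma$ and of state $0$, finding a sequence is a reachability problem in a graph of polynomial size. □

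Given a grid solution, let each buyer enlarge her bundle to an optimal one for her full budget. This adds at most $\rho^R(\rho-1)mq_1/G$ units of goods in total. That amount is at most $\varepsilon q_m$ for a suitable $G=O(mq_1/(\varepsilon q_m))$. We obtain the following theorem.

**Theorem 3.** *For every fixed piecewise linear $\phi$ with commensurable slopes, an $\varepsilon$-equilibrium of a $\phi$-market can be computed in time polynomial in the input size, $1/\varepsilon$, and the ratio of the largest supply to the smallest.*

The multiplicative group of positive rationals is free abelian. Hence each of its non-cyclic subgroups contains numbers $1<\gamma<\rho$ with $\log_\rho\gamma$ irrational. Theorems 1 and 3 now combine as follows.

**Corollary 2.** *Let $\Gamma$ be a multiplicative group of positive rationals, and consider markets whose supplies lie in $[1,12n]$. If $\Gamma$ is cyclic, every fixed piecewise linear $\phi$ with slopes in $\Gamma$ has a fully polynomial time approximation scheme. Otherwise there is an eight-piece $\phi$ with slopes in $\Gamma$ for which computing an $(n+m)^{-3}$-equilibrium is PPAD-complete.*

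## 6 Conclusion and Discussion

We have shown that the two lists which the duality of [4] exchanges, budgets and supplies, can by themselves encode any problem in PPAD. One fixed concave function, shared by all buyers and all goods, is enough. The hardness carries over to exchange economies in which trader $i$ owns the fraction $e_i/\sum_{i'}e_{i'}$ of every good, since their prices can be scaled so that her income is $e_i$.

Three questions remain. Corollary 2 classifies groups of slopes and not individual functions, and we do not know the least number of pieces that gives hardness. Theorem 3 does not settle the complexity of exact equilibria for commensurable slopes. Finally, our reduction uses the kinks of $\phi$, and it would be interesting to know whether a fixed smooth, strictly concave function can be hard.
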